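# Estimation of the average growth curve from few subjects when the error process has a rough scale function

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $m$ subjects and a continuous error process, the usual estimators of an average growth curve have an error of order $m^{-1/2}$, however large the number $n$ of measurements per subject. We ask whether this barrier holds for Gaussian errors $\theta(t)W(\gamma(t))$ when the unknown scale function $\theta$ is rough, in the sense that its oscillation on every interval $I$ is of exact order $|I|^s$, $1/2<s<1$. It does not. For curves with two bounded derivatives, a jump function $\theta^2\gamma'$ bounded above and below, an equispaced design and $2\le m\le n$, we determine the minimax rate, in probability, of estimation at a point. It is of smaller order than $m^{-1/2}$ as $m\to\infty$. For fixed $m\ge2$, consistent estimation is possible if and only if $s\le3/4$. If the covariance is known, one subject suffices throughout the range $1/2<s<1$.

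*Key words:* Growth curve, Nonstationary errors, Repeated measurements, Minimax rate, Orthogonal regression

## 1 Introduction

When several animals, plants or patients are followed over time, the first quantity of interest is usually their mean curve. Measurements on the same subject are correlated, so that frequent measurement is normally no substitute for a large number of subjects.

Hart and Wehrly (1986) made this precise for kernel estimators with stationary errors, and Ferreira et al. (1997) treated a parametric nonstationary family. Benhenni and Rachdi (2007) allowed a general autocovariance $\rho$. They showed that the leading term of the mean squared error at $x$ is $\rho(x,x)/m$, and that the optimal bandwidth is governed by the jump $\alpha(x)$ of the derivative of $\rho$ across the diagonal. Benhenni and Degras (2014) obtained the corresponding results for local polynomials. The term $1/m$ also appears in the minimax rates of Cai and Yuan (2011), which are worst cases over the error law, and in the adaptive rates of Golovkine et al. (2021) for irregular curves.

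We use the same fixed design model,
$$Y_j(x_i)=f(x_i)+\varepsilon_j(x_i),\qquad x_i=i/n,\quad i=1,\dots,n,\quad j=1,\dots,m .$$
The $\varepsilon_j$ are independent copies of the process in Example 1(3) of Benhenni and Rachdi (2007),
$$\theta(t)\,W(\gamma(t)),\qquad 0\le t\le1, \tag{1}$$
where $W$ is a Wiener process. They take $\theta$ continuously differentiable and find $\alpha=\theta^2\gamma'$.

The derivative of $\theta$ does not occur in this formula. Indeed, an increment of (1) over a step $\delta$ has variance $\alpha(t)\delta+o(\delta)$ as soon as $\theta$ is Hölder continuous of some order $s>1/2$. Thus the jump function keeps its meaning when $\theta$ is not differentiable, and the kernel estimator keeps its limiting variance $\rho(x,x)/m$. Are many subjects still needed in that case?

We answer this question when $\theta$ has exact regularity $s\in(1/2,1)$ and neither $\theta$ nor $\gamma$ is known. Under the assumptions of Section 2, we find the minimax rate in probability for all $2\le m\le n$, up to constant factors. For fixed $m\ge2$ it is $n^{-(6-8s)/5}$ if $s<3/4$ and $(\log n)^{-2/5}$ if $s=3/4$. If $s>3/4$ there is no consistent estimator, even from a continuous record of the curves.

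The explanation is geometric. A small change in $\theta$ multiplies all the deviations $Y_j(t)-f(t)$ by the same factor. It therefore moves the data vector along a line of $\mathbb R^m$, and this line meets the diagonal at $(f(t),\dots,f(t))$. We estimate the line from the local movements of the data, although each of them may be dominated by Wiener noise.

Several ingredients have precedents.

- For a known covariance, consistent estimation of a mean from one path is a classical question about reproducing kernel spaces (Parzen, 1961; Stein, 1999, Chapter 4). Section 3 is a quantitative instance of that theory, included for comparison.
- Our criterion is a local, multiscale form of orthogonal regression (Fuller, 1987). Its consistency condition resembles that of Chao and Swanson (2005) for many weak instruments.
- The exponent $3/4$ is the threshold of Cheridito (2001) for distinguishing a Wiener process from its sum with a fractional Brownian motion. Chong et al. (2025) give optimal rates for the parameters of such sums. Here the rough component is an unknown deterministic nuisance, it acts multiplicatively, and the target is the mean curve.

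Section 2 defines the estimator and states the main results. Section 3 deals with a known covariance, and Section 4 describes the roles of $m$ and $n$. The proofs are in Section 5.

## 2 Estimation of the average growth curve with unknown rough covariance

Fix $x\in(0,1)$, $s\in(1/2,1)$, $L>0$ and $M\ge1$. Write $\operatorname{osc}_I g=\sup_I g-\inf_I g$.

**Assumptions:**

(i) $f\in C^2[0,1]$ and $|f|,|f'|,|f''|\le L$.

(ii) $\theta>0$, $\theta(0)=1$, and for every interval $I\subset[0,1]$,
$$M^{-1}|I|^s\le \operatorname{osc}_I\log\theta\le M|I|^s .$$

(iii) $\gamma\in C^1[0,1]$, $0\le\gamma(0)\le M$, and the jump function $\alpha=\theta^2\gamma'$ satisfies $M^{-1}\le\alpha\le M$.

Because of (ii), $\rho$ does not have the derivatives assumed by Benhenni and Rachdi (2007).

**Example 1** Let $\log\theta(t)=\sum_{l\ge0}2^{-ls}\operatorname{dist}(2^lt,\mathbb Z)$. This function satisfies (ii) for $M$ large, by the argument of Lemma 11 below.

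(1) With $\gamma(t)=t$, the error is a heteroscedastic Wiener process and $\alpha=\theta^2$.

(2) With $\gamma(t)=\int_0^t\theta^{-2}$, the jump function is $\alpha\equiv1$, as for the Wiener process itself.

Let $Y(t)=(Y_1(t),\dots,Y_m(t))$, let $\bar Y(t)$ be the mean of its coordinates, and let $\mathbf 1=(1,\dots,1)$. The Euclidean norm is $|\cdot|$, and $\Delta^2_\delta g(t)=g(t+2\delta)-2g(t+\delta)+g(t)$. We use steps $\delta$ in
$$\mathcal D=\{2^l/n:\ l=0,1,2,\dots\}\cap(0,1],$$
and we put
$$\lambda_\delta=m\delta^{2s-1},\qquad \mu_\delta=\min(1,\lambda_\delta),\qquad N_\delta=\frac{\lambda_\delta\mu_\delta}{\delta},\qquad N=\sum_{\delta\in\mathcal D}N_\delta . \tag{2}$$
Here $\lambda_\delta$ is the signal to noise ratio of one difference of step $\delta$, and $N$ will play the role of a sample size.

The estimator depends on a bandwidth $h\le1-x$, a nonempty set $\mathcal S\subset\mathcal D$ and a number $\kappa\in\{0,1\}$. Let $t_0$ be the first design point not smaller than $x$, and let
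$$\mathcal T_\delta=\{t_0+l\delta:\ l=0,1,\dots,\ \ t_0+(l+2)\delta\le x+h\}.$$
For $p=(p_0,p_1)\in P=[-L,L]^2$, consider the candidate curve
$$g_p(t)=p_0+p_1\frac{t-x}{h}+\kappa\big(\bar Y(t)-\bar Y(t_0)\big).$$
Let $\widehat p$ be a measurable minimizer over $P$ of
$$\sum_{\delta\in\mathcal S}\frac{\mu_\delta}{\delta}\sum_{t\in\mathcal T_\delta}\ \min_{b\in\mathbb R}\big|\Delta_\delta^2Y(t)-b\,\big(Y(t)-g_p(t)\mathbf 1\big)\big|^2, \tag{3}$$
and set $\widehat f(x)=\widehat p_0$.

Throughout, $\eta\in(0,1/4]$ is fixed. The letters $c,C$ denote positive constants depending only on $s,M,L,x,\eta$, and $\asymp$ means equality up to such constants.

**Theorem 2** *Suppose that (i)–(iii) hold and $2\le m\le n$. There are an integer $r=r(s,M)$ and a constant $h_0>0$ with the following property. If $h\le h_0$ and*
$$\delta\le\min\{m^{-1/2},\,h/(4r)\}\quad\text{for all }\delta\in\mathcal S, \tag{4}$$
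*then, with probability at least $1-\eta$,*
$$|\widehat f(x)-f(x)|\le C\big\{(hN_{\mathcal S})^{-1/2}+B_\kappa\big\},$$
*where $N_{\mathcal S}=\sum_{\delta\in\mathcal S}N_\delta$, $B_0=h^2$ and $B_1=(h/m)^{1/2}$.*

Balancing the two terms leads to
$$h^*(N)=\max\{N^{-1/5},(m/N)^{1/2}\},\qquad \psi(N)=\{Nh^*(N)\}^{-1/2}=\min\{N^{-2/5},(mN)^{-1/4}\}.$$

**Corollary 3** *Suppose that (i)–(iii) hold and $2\le m\le n$. Take $h=h^*(N)$, take $\kappa=0$ if $N\ge m^{5/3}$ and $\kappa=1$ otherwise, and let $\mathcal S$ contain all the steps allowed by (4). If $N$ exceeds a suitable constant, then $|\widehat f(x)-f(x)|\le C\psi(N)$ with probability at least $1-\eta$. Otherwise the estimator $0$ satisfies this bound.*

This rate cannot be improved. Let $R(m,n)$ be the infimum of the numbers $v$ for which some estimator $\widetilde f$ satisfies
$$\mathbb P\big(|\widetilde f-f(x)|>v\big)\le\eta\quad\text{for all }(f,\theta,\gamma)\text{ satisfying (i)–(iii)}.$$

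**Theorem 4** *There is $M_0(s)$ such that, for $M\ge M_0(s)$ and $2\le m\le n$,*
$$R(m,n)\asymp\psi(N).$$
*The lower bound remains true if it is known that $\alpha\equiv1$.*

**Corollary 5** *Let $M\ge M_0(s)$, let $m\ge2$ be fixed, and let $n\to\infty$. Constants may now depend on $m$.*

*(a) If $s<3/4$, then $R(m,n)\asymp n^{-(6-8s)/5}$. If $s=3/4$, then $R(m,n)\asymp(\log n)^{-2/5}$.*

*(b) If $s>3/4$, no sequence of estimators converges in probability to $f(x)$ for every $(f,\theta,\gamma)$ satisfying (i)–(iii). This holds even if $\alpha\equiv1$ and the $m$ curves are observed on all of $[0,1]$.*

**Remark 6**

(1) The tuning in Corollary 3 uses $s$ and $M$. With $\mathcal S=\{1/n\}$, $\kappa=0$ and $h=1/\log n$, the estimator uses neither. By Theorem 2 it is then consistent for every fixed $m\ge2$ and every $s\in(1/2,3/4)$.

(2) The upper bounds are in probability, and we do not claim them for the mean squared error. For $m=1$ the criterion (3) is degenerate, and we do not determine the minimax rate for one subject with unknown covariance.

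## 3 Error process with known covariance

Let $R^0(m,n)$ be defined like $R(m,n)$, with estimators that may depend on $\theta$ and $\gamma$. Put $N^0=mn^{2-2s}$.

**Theorem 7** *For $M\ge M_0(s)$ and $1\le m\le n$, we have $R^0(m,n)\asymp\psi(N^0)$.*

**Corollary 8** *Let $M\ge M_0(s)$.*

*(a) Along any sequence with $2\le m\le n$, the ratio $R/R^0$ is bounded if and only if $n^{2s-1}=O(m)$.*

*(b) Two triples $(f,\theta,\gamma)$ that satisfy (i)–(iii) and have different values of $f(x)$ give mutually singular laws to a continuously observed curve.*

For $s>3/4$, any two such triples can therefore be told apart without error from one curve. Yet by Corollary 5(b), no single procedure recovers $f(x)$ from a fixed number of curves.

## 4 Influence of the numbers of subjects and of observations

Put $n_*=m^{1/(2s-1)}$, so that $\lambda_\delta\ge1$ exactly when $\delta\ge1/n_*$. On each side of this step, the terms of (2) form a geometric sequence. Summing them gives the following orders.

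| Range | Order of $N$ |
|---|---|
| $n\le n_*$ | $m\,n^{2-2s}$ |
| $n>n_*$, $s<3/4$ | $m^2n^{3-4s}$ |
| $n>n_*$, $s=3/4$ | $m^2\{1+\log(n/m^2)\}$ |
| $n>n_*$, $s>3/4$ | $m^{1/(2s-1)}$ |

Up to $n_*$ observations per subject, ignorance of the covariance does not affect the rate. Beyond $n_*$, further observations improve the rate only if $s\le3/4$.

For $s>3/4$ and $n\ge n_*$, the minimax error is of order $m^{-2/(10s-5)}$ if $s\le4/5$, and $m^{-s/(4s-2)}$ if $s\ge4/5$. The latter approaches the classical order $m^{-1/2}$ as $s\to1$. In every case with $2\le m\le n$, inequality (10) below gives $\psi(N)\le Cm^{-1+s/2}$, which is $o(m^{-1/2})$.

## 5 Proofs

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$. We may write, for $t\le u$,
$$\varepsilon(u)=\frac{\theta(u)}{\theta(t)}\,\varepsilon(t)+\theta(u)\int_t^u\sqrt{\gamma'}\,d\mathbf W, \tag{5}$$
where $\mathbf W$ is an $m$-dimensional Wiener process for a filtration $(\mathcal F_t)$ to which $\varepsilon$ is adapted. The functions $\theta$ and $\gamma'$ lie between two positive constants. The $L^q(\mathbb P)$ norm is $\|\cdot\|_q$, and on $\mathbb C^m$ the product $u\cdot v=\sum u_jv_j$ is bilinear.

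We begin with two lemmas. The first shows that roughness is visible on every grid.

**Lemma 9** *Under (ii), there are $r\ge2$ and $c>0$, depending only on $s$ and $M$, such that*
$$\max_{0\le l\le r-2}|\Delta^2_\delta\theta(t+l\delta)|\ge c\delta^s\quad\text{whenever }[t,t+r\delta]\subset[0,1].$$

*Proof.* With $K=Me^M$ we have $K^{-1}|I|^s\le\operatorname{osc}_I\theta\le K|I|^s$. Choose an integer $r_0$ with $r_0^s/K>2K+2$, then $r\ge r_0$ with $r_0Kr^{s-1}\le1$, and let $c=1/(rr_0)$.

Suppose that the conclusion fails. The $r$ first differences of $\theta$ on the grid then differ from each other by at most $rc\delta^s$, and their mean is at most $Kr^{s-1}\delta^s$ in absolute value. So each of them is at most $2\delta^s/r_0$ in absolute value. The oscillation of $\theta$ on $[t,t+r_0\delta]$ is therefore at most $(2K+2)\delta^s$, which contradicts the choice of $r_0$. ∎

The second lemma says that quadratic noise terms at different steps are almost orthogonal. It is used for both the upper and the lower bound.

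**Lemma 10** *For each $\delta\in\mathcal D$, let $\mathcal I_\delta$ be a finite family of intervals of length at most $2\delta$ that covers almost every point at most twice. Suppose that all these intervals lie in one interval of length $H$. For $I\in\mathcal I_\delta$ with left endpoint $t_I$, let $u_I,v_I:I\to\mathbb C^m$ be $\mathcal F_{t_I}$-measurable random functions with $\big\|\sup|u_I|\,\sup|v_I|\big\|_2\le q_\delta$. Put*
$$Q_I=\Big(\int_Iu_I\cdot d\mathbf W\Big)\Big(\int_Iv_I\cdot d\mathbf W\Big)-\int_Iu_I\cdot v_I\,dt .$$
*Then $\mathbb E\big|\sum_\delta\sum_{I\in\mathcal I_\delta}Q_I\big|^2\le CH\sum_\delta\delta q_\delta^2$.*

*Proof.* Let $I\in\mathcal I_\delta$ and $J\in\mathcal I_{\delta'}$ with $t_I\le t_J$. Given $\mathcal F_{t_J}$, the four integrands are fixed and $Q_J$ is a centered quadratic form in Gaussian variables. The Gaussian moment formula gives
$$\mathbb E(Q_I\bar Q_J\mid\mathcal F_{t_J})=\int u_I\cdot\bar u_J\int v_I\cdot\bar v_J+\int u_I\cdot\bar v_J\int v_I\cdot\bar u_J,$$
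with all integrals over $I\cap J$. Hence $|\mathbb EQ_I\bar Q_J|\le2q_\delta q_{\delta'}|I\cap J|^2$. For given $\delta,\delta'$ we have $\sum_{I,J}|I\cap J|^2\le8H\min(\delta,\delta')$. Finally,
$$\sum_{\delta,\delta'}q_\delta q_{\delta'}\min(\delta,\delta')=\sum_{\delta,\delta'}(q_\delta\sqrt\delta)(q_{\delta'}\sqrt{\delta'})\,2^{-|\log_2(\delta/\delta')|/2}\le C\sum_\delta\delta q_\delta^2 .\qquad∎$$

### Proof of Theorem 2

*Step 1: reduction to the complex plane.* Put
$$e(t)=\bar Y(t)-f(t),\qquad D(t)=\varepsilon(t)-e(t)\mathbf 1,\qquad d(t)=|D(t)|/\sqrt m .$$
Since $m\ge2$, $D(t)\ne0$ almost surely at each design point. Define
$$\nu=\frac{D}{|D|}+\mathrm i\frac{\mathbf 1}{\sqrt m},\qquad \zeta=d+\mathrm ie,\qquad \zeta_p=\zeta+\mathrm i(f-g_p),\qquad z=\frac{\nu(t)\cdot\Delta_\delta^2Y(t)}{\sqrt m}.$$
The vectors $D$ and $\mathbf 1$ are orthogonal, so $\nu\cdot\nu=0$. The vector $Y-g_p\mathbf 1$ lies in the plane that they span, where its complex coordinate is $\sqrt m\,\zeta_p$. Up to a term that does not depend on $p$, the minimum over $b$ in (3) is therefore
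$$m\,\frac{(\operatorname{Im}z\bar\zeta_p)^2}{|\zeta_p|^2}=\frac m2\big\{|z|^2-\operatorname{Re}(z^2G_p)\big\},\qquad G_p=\frac{\bar\zeta_p}{\zeta_p}=\frac{2d}{\zeta_p}-1 .$$
Thus $\widehat p$ maximizes
$$F(p)=\sum_{\delta\in\mathcal S}\omega_\delta\sum_{t\in\mathcal T_\delta}\operatorname{Re}(z^2G_p),\qquad\omega_\delta=m\mu_\delta/\delta .$$

By (5), $z=b\zeta+\mathrm i\beta+\xi$, where
$$b=\frac{\Delta^2_\delta\theta(t)}{\theta(t)},\qquad\beta=\Delta_\delta^2f(t),\qquad\xi=\frac1{\sqrt m}\int_t^{t+2\delta}w(u)\,\nu(t)\cdot d\mathbf W(u),$$
and $w(u)=\sqrt{\gamma'(u)}\,\{\theta(t+2\delta)-2\theta(t+\delta)1_{u\le t+\delta}\}$. We have $|b|\le C\delta^s$, $|\beta|\le L\delta^2$ and $|w|\le C$. Write $F=F_0+F_1+F_2+F_3$ according to the four terms of
$$z^2=b^2\zeta^2+(2\mathrm ib\zeta\beta-\beta^2)+2(b\zeta+\mathrm i\beta)\xi+\xi^2 .$$
Since $\operatorname{Im}(\zeta\bar\zeta_p)=d\,(g_p-f)$,
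$$F_0(p)=\text{const}-2\sum_{\delta,t}\omega_\delta b^2\frac{d^2}{|\zeta_p|^2}(g_p-f)^2 . \tag{6}$$

*Step 2: localization.* The variable $d(x)^2$ has the law of $\rho(x,x)\chi^2_{m-1}/m$, with $c\le\rho(x,x)\le C$, and $\mathbb Ee(x)^2\le C/m$. By (5), Doob's inequality and $h^s\le h^{1/2}$,
$$\mathbb E\sup_{[x,x+h]}|d-d(x)|^2\le Ch,\qquad\mathbb E\sup_{[x,x+h]}|e-e(x)|^2\le Ch/m .$$
Choose a large constant $K$ and then a small $h_0$. For $h\le h_0$, the event $\Omega$ on which
$$K^{-1}\le d(t)\le K,\qquad|e(t)|\le K,\qquad|e(t)-e(t_0)|\le K(h/m)^{1/2} \tag{7}$$
for all $t\in[x,x+h]$ has probability at least $1-\eta/2$.

*Step 3: the terms $F_1,F_2,F_3$.* Let $\chi(t)$ be the indicator of the first two conditions in (7) at the time $t$. Both $\chi(t)$ and $G_p(t)$ are $\mathcal F_t$-measurable. When $\chi(t)=1$, the derivatives of $G_p(t)$ in $p$ of order at most three are bounded by $C$. Let $\widetilde F_2,\widetilde F_3$ be $F_2,F_3$ with the factor $\chi(t)$ inserted in each summand. This changes nothing on $\Omega$.

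We shall use
$$\sum_{\delta\in\mathcal S}(N_\delta\mu_\delta)^{1/2}\le CN_{\mathcal S}^{1/2}. \tag{8}$$
Indeed, for $\lambda_\delta\ge1$ the terms $N_\delta=m\delta^{2s-2}$ are geometric, and over the steps with $\lambda_\delta<1$ we have $\sum\mu_\delta^{1/2}\le C$.

Let $\partial$ be any derivative in $p$ of order between $0$ and $3$. For fixed $\delta$, the summands of $\partial\widetilde F_2$ at $t=t_0+l\delta$ with $l$ even are martingale differences, and so are those with $l$ odd. Since $\mathbb E(|\xi|^2\mid\mathcal F_t)\le C\delta/m$,
$$\|\partial\widetilde F_2(p)\|_2\le C\sum_\delta\omega_\delta\Big(\frac h\delta\Big)^{1/2}\delta^s\Big(\frac\delta m\Big)^{1/2}=Ch^{1/2}\sum_\delta(N_\delta\mu_\delta)^{1/2}\le C(hN_{\mathcal S})^{1/2}.$$

For $\partial\widetilde F_3$, apply Lemma 10 with $I=[t,t+2\delta]$, $v_I=m^{-1/2}w\,\nu(t)$ and $u_I=\omega_\delta\chi(t)\,\partial G_p(t)\,v_I$. Here $u_I\cdot v_I=0$, which is why the unknown variance of the noise causes no bias. We can take $q_\delta=C\mu_\delta/\delta$, so
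$$\|\partial\widetilde F_3(p)\|_2^2\le Ch\sum_{\delta\in\mathcal S}\mu_\delta^2/\delta\le ChN_{\mathcal S}.$$
Integrating over $P$ and using the Sobolev embedding $H^3(P)\subset C^1(P)$, we obtain
$$\mathbb E\sup_P|\nabla(\widetilde F_2+\widetilde F_3)|^2\le ChN_{\mathcal S}.$$

On $\Omega$, (4) and (8) also give
$$|\nabla F_1|\le C\sum_\delta\omega_\delta\frac h\delta\,\delta^{s+2}=Ch\sum_\delta(N_\delta\mu_\delta)^{1/2}\sqrt m\,\delta\le C(hN_{\mathcal S})^{1/2}.$$
By Markov's inequality, with probability at least $1-\eta$ the event $\Omega$ occurs and $F-F_0$ is Lipschitz on $P$ with constant $C(hN_{\mathcal S})^{1/2}$. We work on this event.

*Step 4: conclusion.* Let $p^*=(f(x),hf'(x))$ if $\kappa=0$, and $p^*=(f(t_0),0)$ if $\kappa=1$. By Taylor's formula or by (7), $|g_{p^*}-f|\le CB_\kappa$ on $[x,x+h]$. Also $|p_0^*-f(x)|\le CB_\kappa$, because (4) and $m\le n$ imply $1/n\le(h/m)^{1/2}$.

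Put $V=|\widehat p-p^*|$ and $\ell=g_{\widehat p}-g_{p^*}$, which is an affine function. We claim that, for $\delta\in\mathcal S$,
$$\sum_{t\in\mathcal T_\delta}b^2\ell(t)^2\ge ch\delta^{2s-1}V^2. \tag{9}$$
By (4), the interval $[t_0,x+h]$ contains $q$ consecutive blocks of length $r\delta$ starting at $t_0$, with $q\ge\max\{3,h/(2r\delta)\}$. By Lemma 9, each block contains its own point of $\mathcal T_\delta$ at which $|b|\ge c\delta^s$. Pair the points of the first $\lfloor q/3\rfloor$ blocks with those of the last $\lfloor q/3\rfloor$ blocks. The points $t,t'$ of a pair are at least $h/6$ apart, so $\ell(t)^2+\ell(t')^2\ge cV^2$. This proves (9).

On $\Omega$ we have $c\le d^2/|\zeta_p|^2\le1$ for all $p\in P$. Moreover $\omega_\delta\delta^{2s-1}=N_\delta$, so $\sum_{\delta,t}\omega_\delta b^2\le ChN_{\mathcal S}$. Combining $F(\widehat p)\ge F(p^*)$ with (6), (9) and Step 3 gives
$$c\,hN_{\mathcal S}V^2\le ChN_{\mathcal S}B_\kappa^2+C(hN_{\mathcal S})^{1/2}V .$$
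Hence $V\le C\{B_\kappa+(hN_{\mathcal S})^{-1/2}\}$, and the theorem follows. ∎

### Proof of Corollary 3

The largest step in $\mathcal D$ gives $N\ge m$. The step in $(1/(2m),1/m]$, which exists because $m\le n$, gives the first inequality in
$$c\,m^{3-2s}\le N\le Cmn^{2-2s}. \tag{10}$$
The second follows from $N_\delta\le m\delta^{2s-2}$.

If $N$ is bounded, so is $m$, and $|f(x)|\le L\le C\psi(N)$. If $N$ is large, (10) shows that $m/N$ and $h=h^*(N)$ are small. The steps excluded by (4) then contribute
$$N-N_{\mathcal S}\le Cm\,(m^{1-s}+h^{2s-2})\le Cm\,(N/m)^{1/2}\le N/2 .$$
Our choice of $\kappa$ gives $B_\kappa=\psi(N)$, and Theorem 2 applies. ∎

### Proof of Theorem 4

Only the lower bound remains. We put a prior on $\theta$ and bound the Fisher information of the resulting mixture.

Call *grid interval* an interval $[k\delta,(k+1)\delta]\subset[0,1]$ with $k$ an integer and $\delta=2^l/n$, $l\in\mathbb Z$. Let $I^-,I^+$ be the halves of $I$, and let $\Lambda_I$ be the symmetric tent function of height one supported by $I$. To each grid interval with $|I|\ge4/n$ attach an independent uniform angle $\phi_I$, and put
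$$T_I=a_0|I|^s\big(\cos\phi_I\,\Lambda_{I^-}+\sin\phi_I\,\Lambda_{I^+}\big),\qquad b_i^I=T_I(x_{i+1})-T_I(x_i),\qquad b_i=\sum_Ib_i^I .$$
Here $0\le i<n$, $x_0=0$, and $a_0=a_0(s)$ is a small constant.

**Lemma 11** *If $M\ge M_0(s)$, then for every $\phi=(\phi_I)$ there is a pair $(\theta,\gamma)$ satisfying (ii) and (iii), with $\alpha\equiv1$ and $\gamma(0)=0$, such that for all $i$*
$$\theta(x_{i+1})=(1+b_i)\theta(x_i),\qquad\theta(x_{i+1})^2\{\gamma(x_{i+1})-\gamma(x_i)\}=1/n . \tag{11}$$

*Proof.* In this proof constants depend only on $s$. A sum $\sum c_I\Lambda_I$ over grid intervals with $|c_I|\le K|I|^s$ is Hölder of order $s$ with constant $CK$, because $\sum_\delta\delta^s\min(1,2|t-u|/\delta)\le C|t-u|^s$. In particular $|b_i|\le Ca_0n^{-s}\le1/2$.

Let $E$ be the piecewise linear function with $E(0)=0$ and increments $\log(1+b_i)-b_i$ on the cells $I_i=[x_i,x_{i+1}]$. Its Lipschitz constant is at most $Ca_0^2n^{1-2s}\le Ca_0^2$. The function
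$$A_0=\sum_{|I|\ge4/n}T_I+E+a_0\sum_{|I|<1/n}|I|^s\Lambda_I$$
is Hölder of order $s$ with constant $H_0=Ca_0$. Put $y=H_0n^{-s}$ and $A=A_0+\sum_ic_i\Lambda_{I_i}$. The quantity
$$n\int_{I_i}e^{2A(x_{i+1})-2A(u)}\,du$$
is continuous and decreasing in $c_i$. It lies within a factor $e^{\pm2y}$ of $\int_0^1e^{-2c_iv}dv=1-c_i+O(c_i^2)$. For small $a_0$ it therefore equals $1$ for some $|c_i|\le4y$.

With these $c_i$, take $\theta=e^A$ and $\gamma(t)=\int_0^t\theta^{-2}$. Then $\alpha\equiv1$, (11) holds, and $A$ is Hölder of order $s$ with constant $Ca_0$.

It remains to bound the oscillation from below. For a grid interval $I$, consider the value of $A$ at its midpoint minus the mean of the values at its endpoints. This equals the coefficient of $\Lambda_I$ in $A-E$, up to an error of at most $Ca_0^2|I|$. Every interval $J\subset[0,1]$ contains a grid interval $I$ with $|I|\ge|J|/16$ and either $|I|\ge4/n$ or $|I|<1/n$. In the first case, one half of $I$ has a coefficient of modulus at least $a_0|I|^s/\sqrt2$. In the second, $I$ has coefficient $a_0|I|^s$. Thus $\operatorname{osc}_JA\ge a_0|J|^s/32$ for small $a_0$. ∎

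Fix a smooth function $\Gamma$ supported in $(-x,1-x)$ with $\Gamma(0)=1$. Let
$$f(t)=a\,\Gamma\big((t-x)/h\big),\qquad a>0,\quad h^*(N)\le h\le1 .$$
We have $h^2\ge m/N$ and, by (10), $nh\ge c$. For $\tau\in[0,1]$, let $\mathbb P_\tau$ be the law of the data with mean curve $\tau f$ and the covariance of Lemma 11, averaged over $\phi$. We shall prove that the total variation distance satisfies
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Ca(hN)^{1/2}. \tag{12}$$

*Step 1: the score.* Write $f_i=f(x_i)$ and $\epsilon_i=Y(x_i)-\tau f_i\mathbf 1$, with $\epsilon_0=0$. By (5) and (11), given $\phi$, the vectors
$$Z_i=\epsilon_{i+1}-(1+b_i)\epsilon_i$$
are independent and $\mathcal N(0,n^{-1}\mathrm{Id}_m)$. We may regard them as the increments of a Wiener process over the cells. The likelihood $p(Y\mid\tau,\phi)$ is a fixed multiple of $\exp(-\frac n2\sum|Z_i|^2)$. Its score in $\tau$ is $S=S_0-\sum_IS_I$, where
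$$S_0=n\sum_i(f_{i+1}-f_i)\,\mathbf 1\cdot Z_i,\qquad S_I=n\sum_ib_i^If_i\,\mathbf 1\cdot Z_i .$$
The score of the mixture is $\mathbb E(S\mid Y)$. So (12) follows, by integration over $\tau$, if $\|\mathbb E(S\mid Y)\|_2\le Ca(hN)^{1/2}$ for each $\tau$. For the first term,
$$\mathbb ES_0^2\le m\int f'^2\le Ca^2m/h\le Ca^2hN .$$

*Step 2: long intervals.* If $|I|=\delta$, then $|b_i^I|\le C\delta^{s-1}/n$, and $b_i^I=0$ unless $I_i\subset I$. Since $\sum f_i^2\le Ca^2nh$,
$$\Big\|\sum_{|I|=\delta}S_I\Big\|_2\le Ca\,(hm\delta^{2s-2})^{1/2}. \tag{13}$$
Summed over the steps with $\lambda_\delta\ge1$ or $\delta>h$, these geometric bounds give at most
$$Cah^{1/2}\big(N^{1/2}+m^{1/2}h^{s-1}\big)\le Ca(hN)^{1/2}.$$

*Step 3: short intervals.* There remain the intervals with $|I|=\delta\le h$ and $\lambda_\delta<1$ that meet the support of $f$. They lie in an interval of length $3h$. For these we integrate by parts in the angle.

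Let a dot denote $\partial/\partial\phi_I$ at fixed data, so that $\ddot b_i^I=-b_i^I$ and $\dot Z_i=-\dot b_i^I\epsilon_i$. Put
$$U_I=n\sum_i\dot b_i^If_i\,\mathbf 1\cdot Z_i,\qquad V_I=n\sum_i\dot b_i^I\,\epsilon_i\cdot Z_i,\qquad J_I=n\sum_i(\dot b_i^I)^2f_i\,\mathbf 1\cdot\epsilon_i .$$
Then $\dot p=V_I\,p$ and $\dot U_I=-S_I-J_I$. The integral of $\partial(U_Ip)/\partial\phi_I$ over the circle is zero, so
$$\mathbb E(S_I\mid Y)=\mathbb E(U_IV_I-J_I\mid Y). \tag{14}$$
It is therefore enough to bound $\|\sum_I(U_IV_I-J_I)\|_2$. We do so conditionally on $\phi$.

Let $\epsilon_I$ be the value of $\epsilon$ at the left endpoint of $I$. Substitute $\epsilon_i=\epsilon_I+(\epsilon_i-\epsilon_I)$ in $V_I$ and $J_I$, and write accordingly
$$U_IV_I-J_I=Q_I+(U_IV_I'-J_I').$$

The term $Q_I$ has the form of Lemma 10, with $u_I=n\dot b_i^If_i\mathbf 1$ and $v_I=n\dot b_i^I\epsilon_I$ on the cell $I_i$. Since $n|\dot b^I_i|\le C\delta^{s-1}$ and $\|\epsilon_I\|_2\le C\sqrt m$, we can take $q_\delta=Cam\delta^{2s-2}=Ca\lambda_\delta/\delta$. Thus
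$$\Big\|\sum_IQ_I\Big\|_2^2\le Ca^2h\sum_{\lambda_\delta<1}\lambda_\delta^2/\delta\le Ca^2hN .$$

For the other term, (5) and $s>1/2$ give $\|\epsilon_i-\epsilon_I\|_4\le C(m\delta)^{1/2}$ on $I$. The inequalities of Burkholder and Minkowski then give
$$\|U_I\|_4\le Ca\sqrt m\,\delta^{s-1/2},\qquad\|V_I'\|_4\le C\sqrt m\,\delta^{s},\qquad\|J_I'\|_2\le Cam\,\delta^{2s-1/2}.$$
Hence $\|U_IV'_I-J'_I\|_2\le Ca\lambda_\delta\delta^{1/2}$.

Now $J_I'$ is the predictable covariation of the martingale sums $U_I$ and $V_I'$. So $U_IV_I'-J_I'$ has mean zero given the past of $I$, and the terms with the same length $\delta$ are orthogonal. There are at most $3h/\delta$ of them, whence
$$\Big\|\sum_I(U_IV_I'-J_I')\Big\|_2\le Cah^{1/2}\sum_{\lambda_\delta<1}\lambda_\delta\le Cah^{1/2}.$$
Since $N\ge1$, this completes the proof of (12).

*Step 4: conclusion.* Take $h=h^*(N)$ and $a=c_1\psi(N)$. Since $\psi(N)\le h^2\le1$, the curve $f$ satisfies (i) when $c_1$ is small. By (12), we can also ensure that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$. For any estimator $\widetilde f$ and any $v<a/2$,
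$$\mathbb P_0(|\widetilde f|>v)+\mathbb P_1(|\widetilde f-a|>v)\ge3/4>2\eta .$$
Both laws are mixtures over parameters satisfying (i)–(iii) with $\alpha\equiv1$. Therefore $R(m,n)\ge a/2$. ∎

### Proof of Corollary 5

Part (a) follows from Theorem 4 and the table of Section 4.

In (b), $N$ is bounded as $n\to\infty$. Apply (12) with $h=1$ and a small fixed $a$. This gives one curve $f$ satisfying (i), with $f(x)=a$, such that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$ for all $n\ge m$.

Let $n$ run through the powers of two, keeping the same angle $\phi_I$ for each dyadic interval. The function $\log\theta$ of Lemma 11 is then within $C(n^{-s}+n^{1-2s})$ of the full series $\sum_IT_I$, uniformly on $[0,1]$. The limiting pair $\theta=\exp\sum_IT_I$, $\gamma=\int_0^\cdot\theta^{-2}$ satisfies (ii) and (iii) with $\alpha\equiv1$. Let $\mathbb P_0^\infty,\mathbb P_1^\infty$ be the corresponding mixtures on $C[0,1]^m$.

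On each finite set of dyadic points, $\mathbb P_\tau$ converges weakly to $\mathbb P_\tau^\infty$, and total variation is lower semicontinuous under weak convergence. The events that depend on finitely many dyadic points form an algebra generating the Borel $\sigma$-field. Hence $\mathrm{TV}(\mathbb P_0^\infty,\mathbb P_1^\infty)\le1/4$.

By dominated convergence, a sequence of estimators that is consistent at every parameter would tend to $0$ under $\mathbb P_0^\infty$ and to $a$ under $\mathbb P_1^\infty$. This is impossible. ∎

### Proof of Theorem 7

Take $h=h^*(N^0)$, so that $h\le1$, $h^2\ge m/N^0$ and $nh\ge n^s$.

For the lower bound, fix $\phi$ in the proof of Theorem 4 and use (13) at every step. This gives $\|S\|_2\le Ca(hN^0)^{1/2}$, and Step 4 of that proof applies with $N^0$ in place of $N$.

For the upper bound we may suppose that $n$ is large, since otherwise the estimator $0$ suffices. Choose $\kappa$ so that $B_\kappa=\psi(N^0)$, let $\delta=1/n$, and use the notation of the proof of Theorem 2. The coefficients $b$ are now known. Let $\widehat p$ minimize over $P$
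$$\sum_{t\in\mathcal T_\delta}\big\{\Delta^2_\delta\bar Y(t)-b\,(\bar Y(t)-g_p(t))\big\}^2=\sum_{t\in\mathcal T_\delta}\big\{b\,(g_p-f)+\beta+\xi'\big\}^2 .$$
The variables $\xi'=m^{-1}\int_t^{t+2\delta} w\,\mathbf 1\cdot d\mathbf W$ are centered and one-dependent, with variance at most $C\delta/m$. Comparing $\widehat p$ with $p^*$ gives
$$\sum b^2\ell^2\le-2\sum b\,\ell\,\{b\,(g_{p^*}-f)+\beta+\xi'\}.$$

Apply Chebyshev's inequality to $\sum b\xi'$ and $\sum b\xi'(t-x)/h$, and use the last bound of (7), which also holds for $m=1$. With probability at least $1-\eta$, the right side is at most
$$CV\big\{h\delta^{2s-1}(B_\kappa+\delta^{2-s})+(h\delta^{2s}/m)^{1/2}\big\}.$$
By (9), $V\le C\{B_\kappa+n^{s-2}+(hN^0)^{-1/2}\}$. Since $m\le n$, we have $n^{s-2}\le(N^0)^{-1/2}$. Therefore $|\widehat p_0-f(x)|\le C\psi(N^0)$. ∎

### Proof of Corollary 8

(a) With $\lambda=mn^{1-2s}$, (2) gives
$$N/N^0=\sum_{0\le l\le\log_2 n}2^{l(2s-2)}\min\big(1,\lambda2^{l(2s-1)}\big).$$
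If $\lambda$ is bounded away from zero, this ratio lies between two positive constants. If $\lambda\to0$, it tends to zero by dominated convergence, and then $\psi(N)/\psi(N^0)\ge(N^0/N)^{1/4}\to\infty$. Theorems 4 and 7 give the result.

(b) By the Feldman–Hájek theorem, two Gaussian laws are either singular or equivalent. If they are equivalent, the difference of their means belongs to their common Cameron–Martin space (Bogachev, 1998). In that case, the two mean curves would also give equivalent laws under one and the same covariance. This contradicts the consistency, for $m=1$, of the estimator constructed in the proof of Theorem 7. ∎
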